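\documentclass{llncs}
\usepackage{amssymb,amsmath,stmaryrd,a4wide}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:}\enspace#1}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Qu}{\mathrm{Qu}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\dmax}{\delta_{\mathrm{max}}}
\newcommand{\pos}[1]{\langle #1\rangle}
\begin{document}

\title{Every Monadic Formula-Based Logic Program Has a Computable Least Infinite-Valued Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The least infinite-valued model of a formula-based logic program is the result of a transfinite construction. We show that it has a finite description if the program is monadic (i.e., predicates have arity at most one and function symbols are unary). From the program one can compute its depth, as well as finite automata with ordinal registers that output the exact truth value of every ground atom. This follows from a theorem on arbitrary monotone inductions definable in monadic second-order logic on a full tree of finite degree: the stage at which a node enters is given by such an automaton, and both the automaton and the closure ordinal are computable. We also determine the least strict bound on the depths of programs for every choice of function symbols and maximal predicate arity. It is $\omega$, $\omega^2$, $\omega^\omega$ or $\sigma+1$, where $\sigma$ is the least $\Sigma^1_1$-reflecting ordinal. The value $\omega^\omega$ suggested by L\"udecke is correct exactly for monadic programs with at least two function symbols.
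\keywords{Logic programming, infinite-valued logics, inductive definitions, closure ordinals, monadic second-order logic}
\end{abstract}

\section{Introduction}
Rondogiannis and Wadge \cite{RW} interpret negation-as-failure in a chain of truth values indexed by the countable ordinals:
$$\F_0<\F_1<\dots<\F_\alpha<\dots<0<\dots<\T_\alpha<\dots<\T_1<\T_0$$
L\"udecke \cite{L} proved that a least model $M_P$ exists even if the rules of $P$ have arbitrary first-order bodies. His aim was a wider notion of inductive definition. The construction of $M_P$ nests two transfinite iterations and gives no method for finding the value of an atom. Even the ordinals that occur were left open. The \emph{depth} $\delta_P$ is the least ordinal above all indices used by $M_P$, and $\dmax$ is the least ordinal above all depths. L\"udecke showed $\dmax\geq\omega^\omega$ and suggested that equality might hold.

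In this paper we solve \emph{monadic} programs in closed form. These are the programs whose predicates have arity at most one and whose function symbols are unary. Quantifiers, negation and recursion are unrestricted. We compute from $P$ automata that read a ground term once, update finitely many ordinal registers by $\min$, $\max$ and addition of constants, and output the exact truth values (Theorem \ref{thm:monadic}). The depth is computable as well. Conversely, given two or more function symbols, every such automaton is realized by a monadic program up to a factor $2$ (Theorem \ref{thm:converse}). We then determine the bound on depths for every choice of function symbols and maximal predicate arity (Theorem \ref{thm:class}). Over an infinite Herbrand universe, leaving the monadic case makes the bound jump to $\sigma+1$, where $\sigma$ is the least $\Sigma^1_1$-reflecting ordinal. In particular, $\dmax=\sigma+1$.

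The main work is Theorem \ref{thm:main}, which does not mention programs. It describes the stages of every monotone induction definable in monadic second-order logic (MSO) on a full tree. Rabin's theorem gives the least fixed point and the finite stages of such an induction, but already stage $\omega$ involves a quantification over all finite bounds. The first step of our proof replaces each stage below $\omega^\omega$ by an MSO formula that is exact on regular parameters and errs only in one direction on the others. The second step applies these formulas with strategies as parameters. This yields finitely many strategies, one of which is optimal in any given subtree.

The closest result known to us is that of Carayol and Hague \cite{CH}, who refine an algorithm of Cachat to compute optimal strategies in pushdown reachability games. The ranks there are natural numbers. The existence of finite bounds is studied for pushdown games in \cite{CF} and for MSO inductions in \cite{BOW}. Cantor normal forms of automatic well-orders are computed in \cite{KRS}. The recent papers \cite{ABL,NPS} bound closure ordinals of modal formulas over all structures, which is a different problem from computing transfinite stages in one structure. We borrow the treatment of unboundedness on regular trees from Boja\'nczyk \cite{B}, the search for minimal vectors from Valk and Jantzen \cite{VJ}, and a bound on heights from Khoussainov and Minnes \cite{KM}. The non-monadic case is an application of the classical theory of $\Sigma^1_1$ inductions \cite{HK,RA}, whose connection with nested fixed points is known from \cite{Br,Lu}.

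\section{Infinite-Valued Models and Monotone Inductions}
We use the notation of \cite{L}. A language has finitely many predicate symbols, function symbols and constants, at least one constant, and no equality. A \emph{program} is a finite set of rules $A\leftarrow\phi$, where $A$ is an atom other than $\top,\bot$ and $\phi$ is built from atoms by $\wedge,\vee,\neg,\forall,\exists$. An \emph{interpretation} maps the Herbrand base $H_B$ into the chain above. The \emph{degree} of $\F_\alpha$ and $\T_\alpha$ is $\alpha$. The symbols $\top,\bot,\wedge,\vee,\forall,\exists$ denote $\T_0,\F_0,\min,\max,\inf,\sup$, with quantifiers ranging over ground terms. Negation is given by $\neg\F_\alpha=\T_{\alpha+1}$, $\neg\T_\alpha=\F_{\alpha+1}$ and $\neg0=0$.

The value $T_P(I)(A)$ is the supremum of $\llbracket\phi\rrbracket^I$ over the ground instances $A\leftarrow\phi$ of rules of $P$, and $I$ is a \emph{model} if $T_P(I)\leq I$ pointwise. We write $I\sqsubseteq_\alpha J$ if
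\begin{enumerate}
\item $I$ and $J$ assign each value of degree less than $\alpha$ to the same atoms,
\item $I(A)=\T_\alpha$ implies $J(A)=\T_\alpha$, and $J(A)=\F_\alpha$ implies $I(A)=\F_\alpha$.
\end{enumerate}
We write $I\sqsubset_\alpha J$ if moreover $J\not\sqsubseteq_\alpha I$. We need two results of \cite{L}. First, $T_P$ has a fixed point $M_P$ such that every other model $N$ satisfies $M_P\sqsubset_\alpha N$ for some $\alpha$. Second, if $I\sqsubseteq_\alpha J$, then conditions 1 and 2 hold for all closed formulas in place of atoms (Extension Theorem I). The depth $\delta_P$ is the least ordinal greater than the degree of every value $M_P(A)\neq0$.

\begin{definition}\upshape
Let $\Gamma$ be a monotone operator on the subsets of a set. Its \emph{stages} are $\Gamma^\alpha:=\bigcup_{\beta<\alpha}\Gamma(\Gamma^\beta)$, and its least fixed point is written $\Gamma^\infty$ or $\mu X.\Gamma(X)$. The \emph{rank} $|x|$ is the least $\alpha$ with $x\in\Gamma(\Gamma^\alpha)$, or $\infty$ if there is none. The \emph{closure ordinal} $\|\Gamma\|$ is the least $\alpha$ with $\Gamma^\alpha=\Gamma^\infty$.
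\end{definition}

\begin{definition}\upshape
A program is \emph{monadic} if all predicates of its language have arity at most one and the function symbols form a nonempty set $\Sigma$ of unary symbols. For $w=a_1\dots a_n\in\Sigma^*$ and a constant $c$ we write $w[c]$ for $a_n(\dots a_1(c)\dots)$. A program is \emph{flat} if negation is applied only to atoms other than $\top,\bot$.
\end{definition}

\begin{lemma}\label{lem:flat}
From a program $P$ one can compute a flat program $P'$ with additional predicates such that $M_{P'}$ extends $M_P$. If $P$ is monadic, then $P'$ can be chosen monadic.
\end{lemma}
\begin{proof}
Let $P'$ arise by replacing a subformula $\psi(\bar x)$ of a body by a new atom $R(\bar x)$ and adding $R(\bar x)\leftarrow\psi$. The fixed points of $T_{P'}$ are exactly the extensions $I'$ of fixed points $I$ of $T_P$ given by $I'(R(\bar t))=\llbracket\psi(\bar t)\rrbracket^I$. By Extension Theorem I, $M_P\sqsubset_\alpha I$ implies $(M_P)'\sqsubset_\alpha I'$. Hence $(M_P)'=M_{P'}$. Applying this to the arguments of all negations gives a flat program.

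In the monadic case we first rewrite the bodies. Call a formula \emph{simple} if each of its subformulas has at most one free variable. We claim that every formula is equivalent to a $\wedge,\vee$-combination of simple ones. Atoms are simple. Negation reverses the order of a chain, so it obeys De Morgan's laws for $\wedge$ and $\vee$. For $\exists y$, pass to disjunctive normal form and distribute the quantifier over the disjuncts. The conjuncts without $y$ can then be moved outside, since $\sup_i\min(u_i,v)=\min(\sup_iu_i,v)$ in a complete chain. The case $\forall y$ is dual. After this rewriting, all new predicates have arity at most one.\qed
\end{proof}

The next operator is a form of the alternating fixpoint construction of Van Gelder \cite{VG}. We need it with the exact degrees.

\begin{definition}\upshape
Let $P$ be flat and $X,Y\subseteq H_B$. The set $\Theta(X,Y)$ consists of the heads of the ground instances whose body is classically true when an unnegated atom $C$ is read as $C\in X$ and $\neg C$ is read as $C\in Y$. We put
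$$\Gamma_P(U,V):=\bigl(\,\mu X.\Theta(X,V),\;H_B\setminus\mu X.\Theta(X,H_B\setminus U)\,\bigr).$$
This is a monotone operator on the subsets of two copies of $H_B$. For an interpretation $I$, let $t_\alpha I$ (resp.\ $f_\alpha I$) be the set of atoms with a true (resp.\ false) value of degree less than $\alpha$.
\end{definition}

\begin{lemma}\label{lem:stage}
If $P$ is flat, then $\Gamma_P^\alpha=(t_\alpha M_P,f_\alpha M_P)$ for all countable $\alpha$. In particular, $\delta_P=\|\Gamma_P\|$.
\end{lemma}
\begin{proof}
Each of the conditions $v\geq\T_\alpha$ and $v>\F_\alpha$ cuts the chain between two adjacent values. Hence it holds for a supremum iff it holds for some member, and for an infimum iff it holds for all members. Moreover, $\neg v\geq\T_\alpha$ iff $v$ is false of degree less than $\alpha$, and $\neg v\leq\F_\alpha$ iff $v$ is true of degree less than $\alpha$. Induction on the bodies gives, for every $I$,
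\begin{equation}\label{eq:cut}
\begin{split}
t_{\alpha+1}T_P(I)&=\Theta(t_{\alpha+1}I,\,f_\alpha I),\\
H_B\setminus f_{\alpha+1}T_P(I)&=\Theta(H_B\setminus f_{\alpha+1}I,\,H_B\setminus t_\alpha I).
\end{split}
\end{equation}
Write $M=M_P$. We use induction on $\alpha$, where only the step to $\alpha+1$ needs an argument. Let $\Gamma_P^{\alpha+1}=(X,H_B\setminus Y)$. Stages increase, so $t_\alpha M\subseteq X$ and $Y\cap f_\alpha M=\emptyset$. From $f_\alpha M\subseteq H_B\setminus t_\alpha M$ we get $X\subseteq Y$. Since $T_P(M)=M$, the equations (\ref{eq:cut}) give $X\subseteq t_{\alpha+1}M$ and $Y\subseteq H_B\setminus f_{\alpha+1}M$.

Let $N$ agree with $M$ on $t_\alpha M\cup f_\alpha M$. Give every other atom the value $\T_\alpha$ if it is in $X$, the value $\F_\alpha$ if it is not in $Y$, and the value $\T_{\alpha+1}$ otherwise. By (\ref{eq:cut}) for the ordinals up to $\alpha$, the interpretations $T_P(N)$ and $N$ assign each value of degree at most $\alpha$ to the same atoms. The remaining atoms satisfy $T_P(N)(A)\leq\T_{\alpha+1}=N(A)$. So $N$ is a model, and $N\sqsubseteq_\alpha M$. As $M$ is least, $N\sqsubset_\alpha M$ is impossible. Thus $X=t_{\alpha+1}M$ and $H_B\setminus Y=f_{\alpha+1}M$.\qed
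\end{proof}

\begin{lemma}\label{lem:even}
If negation occurs in $P$ only in the combination $\neg\neg$, then $M_P\leq N$ pointwise for every model $N$.
\end{lemma}
\begin{proof}
The bodies are monotone, so the pointwise minimum $I$ of $M_P$ and $N$ is a model. Suppose $I\neq M_P$, and let $\alpha$ be the least degree of a value that they assign to different sets of atoms. Then $I\leq M_P$ implies $I\sqsubset_\alpha M_P$, a contradiction.\qed
\end{proof}

Our finite descriptions are ordinal versions of cost register automata \cite{A}. In all algorithms, ordinals below $\omega^\omega$ are written in Cantor normal form.

\begin{definition}\upshape
An \emph{expression} is built from variables $\xi_1,\dots,\xi_m$ and constants in $\omega^\omega\cup\{\infty\}$ by $\min$, $\max$ and the operations $e\mapsto e+\kappa$ for $\kappa<\omega^\omega$, where $\infty+\kappa=\infty$. A \emph{register automaton} over $\Sigma$ consists of initial values $r_1(\varepsilon),\dots,r_m(\varepsilon)\in\omega^\omega\cup\{\infty\}$, expressions $e_{i,a}$ for $i\leq m$ and $a\in\Sigma$, and an output expression $e$. It \emph{computes} the function $w\mapsto e(\bar r(w))$, where $r_i(wa):=e_{i,a}(\bar r(w))$.
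\end{definition}

\begin{example}
Consider the program
$$A(a(x))\leftarrow\neg\neg A(x),\qquad A(b(x))\leftarrow R(x),\qquad R(x)\leftarrow A(x)\vee R(a(x)).$$
Put $r(\varepsilon)=0$, $r(wa)=r(w)+2$ and $r(wb)=r(w)+\omega$. The assignment $A(w[c])\mapsto\F_{r(w)}$, $R(w[c])\mapsto\F_{r(w)+\omega}$ is a model that lies pointwise below all models. By Lemma \ref{lem:even} it is $M_P$, and the depth is $\omega^2$.
\end{example}

\section{Definability of the Transfinite Stages}
Fix an alphabet $\Sigma$ with $k\geq1$ letters. MSO formulas are interpreted in the tree $\Sigma^*$ with the successor functions $v\mapsto va$. A tuple of sets is \emph{regular} if its members are regular languages; equivalently, the tree labelled by it has finitely many distinct subtrees. We use the following results (see \cite{Th} for the first three).
\begin{itemize}
\item[(F1)] MSO formulas can be effectively translated into nondeterministic parity tree automata, and MSO with regular parameters is decidable (B\"uchi, Rabin).
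\item[(F2)] If an MSO formula with regular parameters is satisfied by some tuple of sets, then one can compute a regular tuple satisfying it (Rabin). In particular, sets definable from regular parameters are effectively regular.
\item[(F3)] In a parity game, each player has a positional strategy that wins from all of that player's winning positions (Emerson and Jutla, Mostowski).
\item[(F4)] A well-founded partial order on $\Sigma^*$ that is MSO-definable from regular parameters has height less than $\omega^\omega$. Indeed, it is automatic \cite{BG}, and automatic well-founded partial orders have height less than $\omega^\omega$ \cite{KM}.
\end{itemize}

\begin{definition}\upshape
An \emph{MSO induction} is an operator $\Gamma(X)=\{x;\ \gamma(x,X,\bar Y)\}$, where $\gamma$ is an MSO formula that is monotone in $X$ for all values of the set parameters $\bar Y$.
\end{definition}

\begin{remark}\label{rem:copies}
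We also allow inductions on $m$ copies of the tree. They reduce to the case $m=1$ as follows. Let $\eta$ be the homomorphism $a\mapsto a^m$, fix a letter $a_0$, and code the $i$-th copy of $w$ by $\eta(w)a_0^i$ for $0\leq i<m$. Parameters are transported by $\eta$. The coding is injective and preserves regularity in both directions. The copies, their successor functions and the bijections between them become MSO-definable.
\end{remark}

The idea of the next lemma goes back to \cite{B}.

\begin{lemma}\label{lem:unb}
From an MSO formula $\psi(Z,\bar Y)$ one can compute an MSO formula $\psi^\infty(\bar Y)$ with the following properties. If $\psi^\infty(\bar Y)$ holds, then $\psi(Z,\bar Y)$ holds for arbitrarily large finite sets $Z$. For regular $\bar Y$ the converse holds too.
\end{lemma}
\begin{proof}
Take a parity automaton for $\psi$ with initial state $q_0$. Given $\bar Y$, call $(v,q)$ \emph{live} if the subtree at $v$ is accepted from $q$ for some finite $Z$, and \emph{loaded} if it is accepted for some nonempty finite $Z$. Consider a transition at $v$ from $q$ to $(q_d)_{d\in\Sigma}$ that agrees with $\bar Y$ and for which all pairs $(vd,q_d)$ are live. For each $a\in\Sigma$ it gives an edge from $(v,q)$ to $(va,q_a)$. An edge is \emph{marked} if some transition giving it puts $v$ into $Z$ or has a loaded pair $(vd,q_d)$ with $d\neq a$. Let $\psi^\infty$ say that some path from $(\varepsilon,q_0)$ has infinitely many marked edges. This is expressible, because finiteness is MSO-definable in $\Sigma^*$.

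A finite path from $(\varepsilon,q_0)$ with $n\geq1$ marked edges can be completed to an accepting run for a finite set with at least $n$ elements: fill in the side subtrees and the last subtree, using nonempty sets at loaded pairs. This proves the first property.

Conversely, take an accepting run for a finite $Z$, and always descend to a child whose subtree contains the most elements of $Z$. This is a path in our graph. The number $n$ of elements in the current subtree eventually becomes $0$. It drops only along marked edges, and then to at least $(n-1)/k$. So arbitrarily large sets yield paths with arbitrarily many marks. The edges and marks below $(v,q)$ depend only on $q$ and the labelled subtree at $v$. For regular $\bar Y$ there are finitely many such pairs, so on some path one of them repeats with a mark in between. Repeating this segment proves $\psi^\infty(\bar Y)$.\qed
\end{proof}

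Now fix an MSO induction $\Gamma$ and a parity automaton for $\gamma(x,X,\bar Y)$ with states $Q$ and initial state $q_0$. A transition consists of a source state $s$, bits for $\bar Y$, a bit for $x$, a bit for $X$, and target states $(q_d)_{d\in\Sigma}$.

\begin{definition}\upshape
The game $G(X)$ is played by Prover and Doubter. Prover's \emph{positions} are $\pos v$, $\pos{v,q}$ and $\pos{v,a,q}$ for $v\in\Sigma^*$, $a\in\Sigma$ and $q\in Q$. She chooses a transition that agrees with $\bar Y$ at $v$. At $\pos v$ its $x$-bit must be $1$, and at the other positions it must be $0$. At $\pos{v,q}$ she must choose $s=q$, and at $\pos{v,a,q}$ she must choose $q_a=q$. Then Doubter does one of the following.
\begin{enumerate}
\item He descends to a position $\pos{vd,q_d}$. From $\pos{v,a,q}$ this requires $d\neq a$.
\item He ascends, provided that the position is $\pos v$ or $\pos{v,a,q}$. If $v=ud$, the next position is $\pos{u,d,s}$. If $v=\varepsilon$, the play ends with the \emph{exit} $s$.
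\item He ends the play with the \emph{query} $v$, provided that the $X$-bit is $1$.
\end{enumerate}
A player who cannot move loses. Prover wins an exit $s$ iff $s=q_0$, and a query $v$ iff $v\in X$. An infinite play eventually only descends, and Prover wins it iff its states satisfy the parity condition.
\end{definition}

\begin{lemma}\label{lem:game}
Prover wins $G(X)$ from $\pos v$ iff $v\in\Gamma(X)$.
\end{lemma}
\begin{proof}
If $v\in\Gamma(X)$, she plays the transitions of an accepting run. Conversely, plays from $\pos v$ move away from $v$ in the undirected tree, so a winning strategy assigns exactly one transition to every node. These transitions form an accepting run for $x=v$ and some $X'\subseteq X$. Hence $v\in\Gamma(X')\subseteq\Gamma(X)$.\qed
\end{proof}

From now on a \emph{strategy} $S$ is a partial map from Prover's positions to legal transitions. Boundedly many positions belong to each node, so $S$ is coded by a tuple of sets. We call $S$ \emph{safe} at a position $p$ if it is defined at all positions reached in plays from $p$ that follow $S$, and all infinite such plays satisfy the parity condition. Let $\Qu_S(p)$ and $\Ex_S(p)$ be the sets of queries and exits of these plays. We call $S$ \emph{correct} at a node $u$ if it is safe at $\pos u$ and $\Ex_S\pos u\subseteq\{q_0\}$. All these notions are MSO-definable. By Lemma \ref{lem:game},
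\begin{equation}\label{eq:correct}
S\text{ is correct at }u\quad\Rightarrow\quad u\in\Gamma(\Qu_S\pos u).
\end{equation}

\begin{lemma}\label{lem:uniform}
Let $(X_\alpha)$ be an increasing sequence of sets indexed by ordinals. Let $\val(p)$ be the least $\alpha$ such that Prover wins $G(X_\alpha)$ from $p$, or $\infty$ if there is none. There is a single strategy $S$ that wins $G(X_{\val(p)})$ from every $p$ with $\val(p)<\infty$, and $\val$ does not increase along its plays from such $p$.
\end{lemma}
\begin{proof}
Choose $S_\alpha$ for $G(X_\alpha)$ by (F3), and put $S(p):=S_{\val(p)}(p)$. If $\val(p)=\alpha$, every answer of Doubter leads to a position, query or exit that Prover wins in $G(X_\alpha)$. So $\val$ does not increase, and finite plays are won. On an infinite play $\val$ is eventually constant. From then on the play follows one winning strategy $S_\alpha$.\qed
\end{proof}

\begin{lemma}\label{lem:acc}
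Let $\Gamma$ be an MSO induction with $X\subseteq\Gamma(X)$ for all $X$, and let $\Gamma^{(n)}$ denote its $n$-fold composition. One can compute an MSO induction $\Gamma^*$ such that
$$\textstyle\bigcup_{n<\omega}\Gamma^{(n)}(X)\subseteq\Gamma^*(X)$$
for all $X$ and $\bar Y$, with equality if $X$ and $\bar Y$ are regular.
\end{lemma}
\begin{proof}
Given a set $X'$ and a strategy $S$, draw an edge from $u$ to $u'$ if $u\notin X'$ and $u'\in\Qu_S\pos u$. Let $J(x,X',S)$ say that no cycle is reachable from $x$ and that $S$ is correct at all nodes outside $X'$ reachable from $x$ (including $x$ itself). Let $\psi(Z,x,X',S)$ say that all members of $Z$ are reachable from $x$ and that any two are comparable under reachability. If $J$ holds, the sizes of such finite sets $Z$ are bounded iff the lengths of the paths from $x$ are bounded. Treating $x$ as a singleton parameter in Lemma \ref{lem:unb}, define
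$$x\in\Gamma^*(X)\quad:\Leftrightarrow\quad\exists X'\subseteq X\ \exists S\ \bigl(J(x,X',S)\wedge\neg\psi^\infty(x,X',S)\bigr).$$
This is monotone in $X$.

Let $x\in\Gamma^{(n)}(X)$. Take $X'=X$ and the strategy of Lemma \ref{lem:uniform} for $X_i=\Gamma^{(i)}(X)$, $i<\omega$. It is correct at each $u\in X_{i+1}\setminus X_i$, and all edges from $u$ end in $X_i$. So $J$ holds, and paths from $x$ have at most $n$ edges. By Lemma \ref{lem:unb}, $\psi^\infty$ fails. Thus $x\in\Gamma^*(X)$.

Now let $X,\bar Y$ be regular and $x\in\Gamma^*(X)$. By (F2) there are regular witnesses $X',S$. By Lemma \ref{lem:unb}, for some $n$ all paths from $x$ have at most $n$ nodes. Induction on the length of the longest path, using (\ref{eq:correct}), gives $x\in\Gamma^{(n)}(X')\subseteq\Gamma^{(n)}(X)$.\qed
\end{proof}

\begin{theorem}[Stage Theorem]\label{thm:stage}
From an MSO induction $\Gamma$ and an ordinal $\alpha<\omega^\omega$ one can compute an MSO formula $\gamma_\alpha(x,\bar Y)$ that defines a superset of $\Gamma^\alpha$ for all $\bar Y$, and exactly $\Gamma^\alpha$ for all regular $\bar Y$.
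\end{theorem}
\begin{proof}
Put $\Gamma_0(X):=X\cup\Gamma(X)$ and $\Gamma_{j+1}:=\Gamma_j^*$. By Lemma \ref{lem:acc}, each $\Gamma_j$ again satisfies $X\subseteq\Gamma_j(X)$. We claim that $\Gamma^{\beta+\omega^j}\subseteq\Gamma_j(\Gamma^\beta)$ for all $\beta$, with equality if $\bar Y$ and $\Gamma^\beta$ are regular. In the latter case $\Gamma^{\beta+\omega^j}$ is regular by (F2).

The claim is clear for $j=0$. If it holds for $j$, then $\Gamma^{\beta+\omega^j\cdot n}\subseteq\Gamma_j^{(n)}(\Gamma^\beta)$ for all $n$, with equality in the regular case. Taking the union over $n$ and applying Lemma \ref{lem:acc} proves it for $j+1$. Finally, for $\alpha=\omega^{j_1}+\dots+\omega^{j_n}$ let $\gamma_\alpha$ define $\Gamma_{j_n}(\dots\Gamma_{j_1}(\emptyset)\dots)$.\qed
\end{proof}

\begin{lemma}\label{lem:bound}
Let $\Gamma$ be an MSO induction with regular parameters. Then $\|\Gamma\|<\omega^\omega$, and $\|\Gamma\|<\omega^2$ if $k=1$. The rank of a given node is computable.
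\end{lemma}
\begin{proof}
Lemma \ref{lem:uniform} for $X_\alpha=\Gamma^\alpha$ gives a strategy $S$ with three properties: it is correct at all $u\in\Gamma^\infty$, it satisfies $\Qu_S\pos u\subseteq\Gamma^\infty$ for these $u$, and the relation $u'\in\Qu_S\pos u$ on $\Gamma^\infty$ is well-founded. These properties are MSO-expressible, so some regular $S$ has them. Let $\prec$ be the transitive closure of its relation. By (\ref{eq:correct}), the rank of $u\in\Gamma^\infty$ is at most its height in $\prec$. Now (F4) gives $\|\Gamma\|<\omega^\omega$.

Let $k=1$ and identify $\Sigma^*$ with $\mathbb N$. By (F1) there is $p\geq1$ such that, for $x\geq p$ and $y\geq x+p$, the truth of $x\prec y$ and of $y\prec x$ depends only on the residues of $x$ and $y$ modulo $p$. So each residue class, restricted to numbers at least $p$, is an antichain or a chain of type $\omega$. Together with $\{0,\dots,p-1\}$ we obtain a partition into sets $A_0,\dots,A_p$ of height at most $\omega$. Let $\hgt_i$ be the height function of $A_i$, and put $h_i(x):=\sup\{\hgt_i(y)+1;\ y\in A_i,\ y\preceq x\}\leq\omega$. If $x\prec x'$, then $h_i(x)\leq h_i(x')$ for all $i$, strictly if $x'\in A_i$. Hence the natural (Hessenberg) sum of the $h_i$ strictly increases along $\prec$, and all heights are at most $\omega\cdot(p+1)$.

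To compute $|v|$, first decide whether $v\in\Gamma^\infty$. If so, use Theorem \ref{thm:stage} to search for the unique $\alpha<\omega^\omega$ with $v\in\Gamma^{\alpha+1}\setminus\Gamma^\alpha$.\qed
\end{proof}

\section{Construction of the Register Automaton}
The Stage Theorem gives a separate formula for each ordinal. We now describe all stages by one finite object. The rest of the tree influences a subtree only through finitely many ordinals, one for each exit. These ordinals will be the registers.

\begin{theorem}[Rank Theorem]\label{thm:main}
From an MSO induction $\Gamma$ on $\Sigma^*$ without parameters one can construct a register automaton that computes the rank function $v\mapsto|v|$.
\end{theorem}
\begin{proof}
Define $\val$ as in Lemma \ref{lem:uniform} for $X_\alpha=\Gamma^\alpha$. By Lemma \ref{lem:game}, $\val\pos v=|v|$. For $q\in Q$ put
$$r_q(\varepsilon):=\begin{cases}0,&\text{if }q=q_0\\ \infty,&\text{otherwise}\end{cases}\qquad\text{and}\qquad r_q(va):=\val\pos{v,a,q}.$$
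For a position $p$, let $vp$ be the position obtained by prefixing $v$ to its node. There are no parameters, so $p\mapsto vp$ identifies the whole game with its part in the subtree at $v$. If $v=ua$, the exit $q$ corresponds to the ascent to $\pos{u,a,q}$.

Fix one of the finitely many positions $p=\pos\varepsilon$ or $p=\pos{\varepsilon,a,q}$. It suffices to compute an expression $e_p$ such that
\begin{equation}\label{eq:goal}
\val(vp)=e_p(\bar r(v))\quad\text{for all }v\in\Sigma^*,
\end{equation}
because these are the output expression and the update expressions.

For a strategy $S$, write $p'\leadsto\pos u$ if $u\in\Qu_S(p')$. Let $D$ be the set of positions reachable from $p$ by $\leadsto$, including $p$. Call $S$ \emph{proper} if it is safe at all positions in $D$ and no infinite $\leadsto$-path starts at $p$. This is an MSO property of $S$. For proper $S$ and a tuple $\bar\xi=(\xi_q)_{q\in Q}$ of ordinals or $\infty$, define by well-founded recursion on $D$
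$$h_S(p',\bar\xi):=\sup\bigl(\{\xi_q;\ q\in\Ex_S(p')\}\cup\{h_S(p'',\bar\xi)+1;\ p'\leadsto p''\}\bigr).$$

\noindent\textit{Step 1: $\val(vp)$ is the minimum of $h_S(p,\bar r(v))$ over all proper $S$, where $\min\emptyset=\infty$.}

Let $S$ be proper. We show $\val(vp')\leq h_S(p',\bar r(v))$ by induction on $p'\in D$. Suppose the right side is $\alpha<\infty$. Starting at $vp'$, Prover follows the copy of $S$ in the subtree at $v$. Infinite plays inside the subtree are won by safety. A query $vu$ satisfies $|vu|<\alpha$ by the induction hypothesis, so it lies in $\Gamma^\alpha$. If the play leaves through the exit $q$, then $r_q(v)\leq\alpha$. So Prover has either won or can switch to a winning strategy for $G(\Gamma^\alpha)$. Hence $\val(vp')\leq\alpha$.

Conversely, let $\val(vp)<\infty$. Restrict the strategy of Lemma \ref{lem:uniform} to the subtree at $v$, and transport it to a strategy $S$ on $\Sigma^*$. Whenever $\val(vp')<\infty$, the strategy $S$ is safe at $p'$, each $q\in\Ex_S(p')$ satisfies $r_q(v)\leq\val(vp')$, and $p'\leadsto p''$ implies $\val(vp'')<\val(vp')$. Therefore $S$ is proper, and induction gives $h_S(p',\bar r(v))\leq\val(vp')$ on $D$.

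\medskip\noindent\textit{Step 2: The function $h_S(p,\cdot)$ is determined by a finite vector $c(S)$.}

For $q\in Q$ let $D_q$ consist of the positions in $D$ from which some $p''$ with $q\in\Ex_S(p'')$ is reachable by zero or more $\leadsto$-steps. Add an index $\bullet$ with $D_\bullet:=D$ and $\xi_\bullet:=0$. For $i\in Q\cup\{\bullet\}$ and $p'\in D_i$ put $\hgt_i(p'):=\sup\{\hgt_i(p'')+1;\ p'\leadsto p''\in D_i\}$. We claim that
\begin{equation}\label{eq:linear}
h_S(p',\bar\xi)=\max\{\xi_i+\hgt_i(p');\ p'\in D_i\}.
\end{equation}
Assume this for the successors of $p'$ and insert it into the definition of $h_S$. The operation $+1$ commutes with finite maxima, so we can collect the terms of each index $i$ separately. If $p'$ has successors in $D_i$, these terms have supremum $\xi_i+\hgt_i(p')$, because ordinal addition is continuous in its right argument. If $p'\in D_i$ has none, then $i=\bullet$ or $i\in\Ex_S(p')$, and the contribution is $\xi_i=\xi_i+\hgt_i(p')$. If $p'\notin D_i$, there is no term of index $i$. This proves (\ref{eq:linear}).

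Put $c_i(S):=\hgt_i(p)$ if $p\in D_i$, and $c_i(S):=-1$ otherwise. By (\ref{eq:linear}), if $c(S)\leq c(S')$ componentwise, then $h_S(p,\bar\xi)\leq h_{S'}(p,\bar\xi)$ for all $\bar\xi$.

\medskip\noindent\textit{Step 3: One can compute regular proper strategies $S_1,\dots,S_n$ and their vectors such that every proper $S$ satisfies $c(S_j)\leq c(S)$ for some $j$.}

The function $\hgt_i$ is the rank function of an MSO induction with parameter $S$: a position enters if it is in $D_i$ and all its successors in $D_i$ have entered. (Here positions and strategies are coded as in Remark \ref{rem:copies}.) By Lemma \ref{lem:bound}, the vector of a regular proper strategy is computable and has entries below $\omega^\omega$. For $0\leq\kappa<\omega^\omega$, the condition $c_i(S)<\kappa$ says that $p\notin D_i$ or that $p$ lies in stage $\kappa$. So Theorem \ref{thm:stage} gives an MSO formula $\chi_{i,\kappa}(S)$ that follows from $c_i(S)<\kappa$ for every proper $S$, and is equivalent to it for regular proper $S$. Let $\chi_{i,-1}$ be false.

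Suppose that $S_1,\dots,S_n$ have been found, where initially $n=0$. Decide whether
$$S\text{ is proper}\ \wedge\ \bigwedge_{j\leq n}\ \bigvee_{i}\ \chi_{i,c_i(S_j)}(S)$$
is satisfiable. Every proper $S$ with $c(S_j)\not\leq c(S)$ for all $j$ satisfies this formula, whether it is regular or not. So if the formula is unsatisfiable, we are done. Otherwise (F2) gives a regular solution $S_{n+1}$. The formulas $\chi_{i,\kappa}$ are exact for it, so $c(S_j)\not\leq c(S_{n+1})$ for all $j\leq n$. In a finite product of well-orders, every infinite sequence has a member that is componentwise below or equal to a later one (Dickson's lemma). Hence the procedure stops.

\medskip
By the three steps, (\ref{eq:goal}) holds for
$$e_p(\bar\xi):=\min_{j\leq n}\ \max\{\xi_i+c_i(S_j);\ i\in Q\cup\{\bullet\},\ c_i(S_j)\neq-1\},$$
which is read as the constant $\infty$ if $n=0$.\qed
\end{proof}

Expressions are closed under substitution. So for an induction on several copies of the tree, the coding of Remark \ref{rem:copies} yields a register automaton for the ranks in each copy.

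\begin{corollary}\label{cor:closure}
From an MSO induction $\Gamma$ without parameters and a regular set $Z$ one can compute the least $\alpha$ with $Z\cap\Gamma^\infty\subseteq\Gamma^\alpha$. In particular, $\|\Gamma\|$ is computable.
\end{corollary}
\begin{proof}
Add a point in a new copy of the tree, and let it enter the image of $X$ iff $Z\cap\Gamma^\infty\subseteq X$. This is an MSO induction, since $\Gamma^\infty$ is MSO-definable. The rank of the new point is the required ordinal.\qed
\end{proof}

\begin{remark}
Configuration graphs of pushdown systems are MSO-definable in a full tree, and the modal $\mu$-calculus translates into MSO. Hence the closure ordinal of a formula $\mu X.\phi$ on a given pushdown graph is computable, whatever fixed points are nested in $\phi$.
\end{remark}

\section{Properties of the Least Model of a Monadic Program}
\begin{theorem}\label{thm:monadic}
Let $P$ be a monadic program. Then $\delta_P<\omega^\omega$, and $\delta_P<\omega^2$ if there is only one function symbol. The following can be computed from $P$:
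\begin{enumerate}
\item For each unary predicate $R$ and constant $c$, two register automata. On input $w$, the first outputs the degree of $M_P(R(w[c]))$ if this value is true, the second outputs it if the value is false, and each outputs $\infty$ otherwise.
\item The value $M_P(A)$ of any given ground atom $A$.
\item A finite automaton for $\{w;\ M_P(R(w[c]))=z\}$, for any given $R$, $c$ and truth value $z$ that is $0$ or has degree below $\omega^\omega$.
\item The depth $\delta_P$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P'$ be the flat monadic program of Lemma \ref{lem:flat}. Identify $R(w[c])$ with the node $w$ in a copy of $\Sigma^*$ indexed by $(R,c)$, and each nullary atom with the root of a further copy. Applying a function symbol is a successor step. Hence $\Theta$ is MSO-definable, and $\Gamma_{P'}$ is an MSO induction without parameters on finitely many copies of the tree. By Lemma \ref{lem:stage}, the ranks in its two components are the degrees of the true and of the false atoms.

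The bounds now follow from Lemma \ref{lem:bound} and $\delta_P\leq\delta_{P'}$. Statements 1 and 2 follow from Theorem \ref{thm:main}. Statement 3 follows from Theorem \ref{thm:stage} and (F2), using the definability of $\Gamma_{P'}^\infty$ for $z=0$. Statement 4 is Corollary \ref{cor:closure}, where $Z$ consists of the copies of the atoms of the original language.\qed
\end{proof}

All operations of register automata are needed. Put $\F_\infty:=0$ and $2\cdot\infty:=\infty$, and recall that $2\cdot\omega^i=\omega^i$ for $i\geq1$.

\begin{theorem}\label{thm:converse}
Let $\Sigma$ have at least two letters, and let a register automaton over $\Sigma$ compute $f$. One can construct a monadic program $P$ with function symbols $\Sigma$ and a predicate $O$ such that $M_P(O(w[c]))=\F_{2\cdot f(w)}$ for all words $w$ and constants $c$.
\end{theorem}
\begin{proof}
Rewrite all expressions and initial values so that only the constants $0,\infty$ and additions of the form $e+\omega^n$ occur. Take a unary predicate $B_e$ for each register and each subexpression $e$, and let $O$ be the one for the output. For $t=w[c]$ write $e(t)$ for $e(\bar r(w))$. The predicate $B_0$ has no rule. We use the rules
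\begin{gather*}
B_\infty(x)\leftarrow\neg\neg B_\infty(x),\qquad B_{\xi_i}(c)\leftarrow B_{r_i(\varepsilon)}(c),\qquad B_{\xi_i}(a(x))\leftarrow B_{e_{i,a}}(x),\\
B_{\min(e,e')}(x)\leftarrow B_e(x)\wedge B_{e'}(x),\qquad B_{\max(e,e')}(x)\leftarrow B_e(x)\vee B_{e'}(x).
\end{gather*}
Fix distinct letters $a,b$ and abbreviate $a^i(b(x))$ by $g_ix$. A term has at most one representation $g_it$. For each subexpression $e+\omega^n$ take new predicates $C,R_0,\dots,R_{n-1}$ and the rules
\begin{gather*}
B_{e+\omega^n}(x)\leftarrow C(g_ng_{n+1}x),\qquad C(g_{n+1}x)\leftarrow B_e(x),\qquad C(g_0x)\leftarrow\neg\neg C(x),\\
C(g_{i+1}x)\leftarrow R_i(x),\qquad R_i(x)\leftarrow C(x)\vee R_i(g_ix)\qquad(i<n).
\end{gather*}
For this subexpression define $o(g_{n+1}t):=2\cdot e(t)$ and $o(g_it):=o(t)+2\cdot\omega^i$ for $i\leq n$, and let $o$ be $0$ on all other terms. Inspection of the rules shows that
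$$B_e(t)\mapsto\F_{2\cdot e(t)},\qquad C(t)\mapsto\F_{o(t)},\qquad R_i(t)\mapsto\F_{o(t)+\omega^{i+1}}$$
is a model. By Lemma \ref{lem:even}, $M_P(B_e(t))\leq\F_{2\cdot e(t)}$.

For the converse inequality write $M=M_P$. We show by induction on $i\leq n$ that $M(C(t))\geq\F_\beta$ implies $M(C(g_it))\geq\F_{\beta+2\cdot\omega^i}$. For $i=0$ this follows from the rule with $\neg\neg$. For $i+1$ it follows by taking the supremum over $m$ in
$$M(C(g_{i+1}t))\geq M(R_i(t))\geq M(R_i(g_i^mt))\geq M(C(g_i^mt))\geq\F_{\beta+2\cdot\omega^i\cdot m}.$$
Also $M(B_\infty(t))\geq0$, since $\neg\neg v>v$ for false $v$. Now $M(B_e(t))\geq\F_{2\cdot e(t)}$ follows by induction on $t$, with a side induction on $e$.\qed
\end{proof}

\begin{remark}
Min-plus automata over $\mathbb N$ are register automata, and their equivalence over two letters is undecidable \cite{K}. So it is undecidable whether two predicates of a monadic program receive the same value on every term, although each single value is computable.
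\end{remark}

\section{The Ordinal $\dmax$}
\begin{definition}\upshape
Let $\Phi$ be a finite set of function symbols and constants that contains a constant, and let $r\geq1$. Consider all programs whose language consists of $\Phi$ and finitely many predicates of arity at most $r$. We write $\dmax(\Phi,r)$ for the least ordinal greater than all their depths.
\end{definition}

Let $\sigma$ be the supremum of the closure ordinals of the monotone $\Sigma^1_1$ operators on subsets of $\mathbb N$. By theorems of Grilliot and of Richter and Aczel, $\sigma$ is the least $\Sigma^1_1$-reflecting ordinal (see \cite{HK,RA}). It is countable and larger than the first non-recursive ordinal. The supremum is attained. Indeed, if $U$ is a universal $\Sigma^1_1$ relation and $X_e$ denotes the $e$-th section of $X$, then
$$X\mapsto\{\langle e,n\rangle;\ \exists Y\subseteq X_e\ U(e,n,Y)\}$$
is a monotone $\Sigma^1_1$ operator that runs all such operators in parallel.

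\begin{proposition}\label{prop:upper}
Every program $P$ satisfies $\delta_P\leq\sigma$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:flat} we may assume that $P$ is flat. Let $\Delta(U,V)$ have first component $\Theta(U,V)$ and the same second component as $\Gamma_P(U,V)$. After coding terms by numbers, $\Theta$ is arithmetical. An atom $A$ lies in the second component iff there is an $X$ with $\Theta(X,H_B\setminus U)\subseteq X$ and $A\notin X$. So $\Delta$ is a monotone $\Sigma^1_1$ operator.

Every pair closed under $\Delta$ is closed under $\Gamma_P$, whence $\Gamma_P^\infty\subseteq\Delta^\infty$. If $(U,V)$ is a stage of $\Gamma_P$, then $U\subseteq\mu X.\Theta(X,V)$, and therefore $\Delta(U,V)\subseteq\Gamma_P(U,V)$. By induction, $\Delta^\alpha\subseteq\Gamma_P^\alpha$ for all $\alpha$. Thus $\Gamma_P^\infty\subseteq\Delta^\sigma\subseteq\Gamma_P^\sigma$, and Lemma \ref{lem:stage} applies.\qed
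\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that $\Phi$ contains a function symbol $g$, and that $r\geq2$ or $g$ has arity at least two. Then some program over $\Phi$ with predicates of arity at most $r$ has depth $\sigma$.
\end{proposition}
\begin{proof}
Take a monotone $\Sigma^1_1$ operator $\Delta$ with $\|\Delta\|=\sigma$. By Kleene's normal form there is a recursive relation $\rho$ such that $n\in\Delta(Y)$ iff $\exists f\,\forall j\ \rho(n,\chi_Y{\restriction}j,f{\restriction}j)$, where $\chi_Y$ is the characteristic function of $Y$.

A \emph{node} is a number coding a triple $(n,y,z)$, with $y\in\{0,1\}^j$ and $z\in\mathbb N^j$, such that $\rho(n,y{\restriction}i,z{\restriction}i)$ holds for all $i\leq j$. Its \emph{children} are the nodes that extend $y$ and $z$ by one entry. It \emph{asks} the numbers $i$ with $y(i)=1$. An \emph{$X$-path} is an infinite sequence of nodes, each a child of the previous one, that asks only members of $X$. Let $s_n$ code $(n,\emptyset,\emptyset)$. By monotonicity,
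\begin{equation}\label{eq:path}
n\in\Delta(X)\quad\Leftrightarrow\quad\text{there is an $X$-path starting at }s_n.
\end{equation}

\noindent\textit{Case 1: $r\geq2$.} Form numerals from a constant $c$ and $Sx:=g(x,c,\dots,c)$. Every recursive relation on numerals is defined by a definite program \cite{Ll}. We restrict its variables to numerals by a unary predicate. Binary predicates suffice for this. Namely, the rules
\begin{gather*}
L(c,c)\leftarrow,\qquad L(Sz,Sx)\leftarrow L(z,x)\wedge R(z,Sy),\qquad L(Sz,c)\leftarrow R(z,c),\\
R(c,c)\leftarrow,\qquad R(Sz,y)\leftarrow R(z,Sy),\qquad R(Sz,Sx)\leftarrow L(z,x)\wedge R(z,c)
\end{gather*}
define the projections of Cantor's pairing function. So an atom of larger arity can be replaced by a unary atom in a new variable $z$, if we add atoms $L,R$ to the body which say that $z$ codes the arguments.

The non-numerals are defined by definite rules with unary predicates as well. They are the constants other than $c$, the terms beginning with a function symbol other than $g$, and the terms $g(t_1,\dots,t_m)$ in which $t_1$ is a non-numeral or some later $t_i$ differs from $c$.

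Hence there is a definite program that defines the following predicates: $\mathit{Junk}$ for the non-numerals and, on numerals, $\mathit{Root}(n,s)$ for $s=s_n$, $\mathit{Ask}(s,j)$ for ``$s$ is a node that asks $j$'', and $\mathit{NoChild}(s,s')$ for ``$s'$ is not a child of $s$''. We obtain $P$ by adding
\begin{align*}
K(n)&\leftarrow\mathit{Root}(n,s)\wedge V(s),\\
V(s)&\leftarrow\forall s'\,(\mathit{Junk}(s')\vee\mathit{NoChild}(s,s')\vee V(s')),\\
V(s)&\leftarrow\mathit{Ask}(s,j)\wedge\neg\neg K(j).
\end{align*}
Define an interpretation $N$ as follows. On the definite part it is the least Herbrand model, with values $\T_0$ and $\F_0$. For $n\in\Delta^\infty$ put $N(K(n)):=\F_{2\cdot|n|}$. Put $N(V(s)):=\F_{2\cdot\alpha}$ for the least $\alpha$ such that a $\Delta^\alpha$-path starts at $s$, if there is one. All other atoms with predicate $K$ or $V$ receive $\T_0$.

Then $N$ is a model. The first rule holds by (\ref{eq:path}). For the second, take for $s'$ the next node of the path. The third holds because $|j|<\alpha$ implies $2\cdot|j|+2\leq2\cdot\alpha$. By Lemma \ref{lem:even}, $M_P(K(n))$ is false for all $n\in\Delta^\infty$. Moreover, $M_P$ agrees with $N$ on the definite part, since every model assigns $\T_0$ to the atoms of the least Herbrand model.

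We show by induction on $\alpha$ that $M_P(K(n))=\F_\alpha$ implies $|n|\leq\alpha$. The first rule gives $M_P(V(s_n))\leq\F_\alpha$. Let $s$ be any numeral with $M_P(V(s))\leq\F_\alpha$. By the second rule, $s$ has a child with the same property. By the third, each $j$ asked by $s$ has $M_P(K(j))<\F_\alpha$, so $j\in\Delta^\alpha$ by the induction hypothesis. This produces a $\Delta^\alpha$-path from $s_n$, and (\ref{eq:path}) gives $|n|\leq\alpha$. Therefore $\delta_P\geq\|\Delta\|=\sigma$, and equality follows from Proposition \ref{prop:upper}.

\medskip\noindent\textit{Case 2: $r=1$ and $g$ has arity at least two.} Replace every binary atom $A(s,t)$ of the program above by $A'(g(s,t,\dots,t))$. This renames the ground atoms injectively. The same argument applies, where $N$ assigns $\F_0$ to the atoms outside the range of the renaming.\qed
\end{proof}

\begin{theorem}\label{thm:class}
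For all $\Phi$ and $r\geq1$,
$$\dmax(\Phi,r)=\begin{cases}
\omega,&\text{if $\Phi$ has no function symbol}\\
\omega^2,&\text{if $r=1$ and $\Phi$ has exactly one function symbol, which is unary}\\
\omega^\omega,&\text{if $r=1$ and $\Phi$ has at least two function symbols, all unary}\\
\sigma+1,&\text{otherwise.}
\end{cases}$$
In particular, the ordinal $\dmax$ of \cite{L} equals $\sigma+1$.
\end{theorem}
\begin{proof}
\textit{Case 1.} The Herbrand base is finite, also after Lemma \ref{lem:flat}. So the depth is finite by Lemma \ref{lem:stage}. The rule $A\leftarrow\neg\cdots\neg\top$ with $n$ negations has depth $n+1$.

\noindent\textit{Case 2.} All depths are below $\omega^2$ by Theorem \ref{thm:monadic}. Fix a constant $c$, and consider the rules $A_i(a(x))\leftarrow\neg\neg A_i(x)$ for $i\leq n$ and $A_{i+1}(c)\leftarrow\exists x\,A_i(x)$ for $i<n$. Mapping $A_i(a^m(d))$ to $\F_{\omega\cdot i+2m}$ for every constant $d$ gives a model. By induction on $i$ and $m$, every model is at least this large for $d=c$. By Lemma \ref{lem:even}, $M_P(A_n(c))=\F_{\omega\cdot n}$.

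\noindent\textit{Case 3.} All depths are below $\omega^\omega$ by Theorem \ref{thm:monadic}. Theorem \ref{thm:converse} for the constant function $\omega^n$ gives a depth above $\omega^n$.

\noindent\textit{Case 4.} Apply Propositions \ref{prop:upper} and \ref{prop:lower}.\qed
\end{proof}

\section{Summary and Future Work}
The rank function of a parameter-free monotone MSO induction on a full tree is computed by a register automaton, and this automaton can be found effectively. As a consequence, the least infinite-valued model and the depth of every monadic formula-based program are computable. Over an infinite Herbrand universe, every other choice of function symbols and maximal predicate arity admits a program of the non-recursive depth $\sigma$, and no program is deeper.

Two questions remain. Our construction terminates by Dickson's lemma and uses repeated translations from logic to automata, so we have no useful bound on its running time. It would be good to know the complexity of computing $\delta_P$. Furthermore, Lemma \ref{lem:unb} depends on the tree having finitely many distinct subtrees. We do not know whether closure ordinals remain computable on trees generated by higher-order recursion schemes.

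\begin{thebibliography}{99}
\bibitem{ABL} Afshari, B., Barlucchi, G., Leigh, G.E.: The limit of recursion in state-based systems. arXiv:2511.02594 (2025)
\bibitem{A} Alur, R., D'Antoni, L., Deshmukh, J., Raghothaman, M., Yuan, Y.: Regular functions and cost register automata. In: LICS (2013)
\bibitem{BG} Blumensath, A., Gr\"adel, E.: Finite presentations of infinite structures: automata and interpretations. Theory Comput. Syst. 37 (2004)
\bibitem{BOW} Blumensath, A., Otto, M., Weyer, M.: Decidability results for the boundedness problem. Log. Methods Comput. Sci. 10(3) (2014)
\bibitem{B} Boja\'nczyk, M.: A bounding quantifier. In: CSL (2004)
\bibitem{Br} Bradfield, J.C.: Fixpoints, games and the difference hierarchy. RAIRO Theor. Inform. Appl. 37 (2003)
\bibitem{CH} Carayol, A., Hague, M.: Optimal strategies in pushdown reachability games. In: MFCS (2018)
\bibitem{CF} Chatterjee, K., Fijalkow, N.: Infinite-state games with finitary conditions. In: CSL (2013)
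\bibitem{HK} Harrington, L.A., Kechris, A.S.: On monotone vs.\ nonmonotone induction. Bull. Amer. Math. Soc. 82 (1976)
\bibitem{KM} Khoussainov, B., Minnes, M.: Model-theoretic complexity of automatic structures. Ann. Pure Appl. Logic 161 (2009)
\bibitem{KRS} Khoussainov, B., Rubin, S., Stephan, F.: Automatic linear orders and trees. ACM Trans. Comput. Log. 6(4) (2005)
\bibitem{K} Krob, D.: The equality problem for rational series with multiplicities in the tropical semiring is undecidable. Int. J. Algebra Comput. 4 (1994)
\bibitem{Ll} Lloyd, J.W.: Foundations of Logic Programming, 2nd edn. Springer (1987)
\bibitem{Lu} Lubarsky, R.S.: $\mu$-definable sets of integers. J. Symb. Log. 58 (1993)
\bibitem{L} L\"udecke, R.: Every formula-based logic program has a least infinite-valued model. In: INAP (2011). arXiv:1108.6274
\bibitem{NPS} Niwi\'nski, D., Parys, P., Skrzypczak, M.: A dichotomy theorem for ordinal ranks in MSO. arXiv:2501.05385 (2025)
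\bibitem{RA} Richter, W., Aczel, P.: Inductive definitions and reflecting properties of admissible ordinals. In: Generalized Recursion Theory. North-Holland (1974)
\bibitem{RW} Rondogiannis, P., Wadge, W.W.: Minimum model semantics for logic programs with negation-as-failure. ACM Trans. Comput. Log. 6(2) (2005)
\bibitem{Th} Thomas, W.: Languages, automata, and logic. In: Handbook of Formal Languages, vol.~3. Springer (1997)
\bibitem{VJ} Valk, R., Jantzen, M.: The residue of vector sets with applications to decidability problems in Petri nets. Acta Inform. 21 (1985)
\bibitem{VG} Van Gelder, A.: The alternating fixpoint of logic programs with negation. J. Comput. Syst. Sci. 47 (1993)
\end{thebibliography}
\end{document}
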